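# Gaussian Approximations for Paths of Maxima under $(2+\iota)$-th Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We couple the maximum coordinate of a high-dimensional random walk with its Gaussian analogue at all times simultaneously, paying only logarithms of the dimension. Under $(2+\iota)$-th moments, $0<\iota\le2$, and with no condition on the covariances, the error is $n^{(4+\iota)/(8+6\iota)}$ up to logarithms, and this exponent is optimal. If no two coordinates nearly coincide, the error drops to the one-dimensional rate $n^{1/(2+\iota)}$, again up to logarithms. The proof bounds the number of coordinates that ever come close to the lead.

**Keywords:** Gaussian approximation, maxima, strong invariance principle.

## 1 Introduction and Main Result

Sun (2019), building on Chernozhukov et al. (2014), coupled the maximum coordinate of one sum of independent vectors with a Gaussian maximum under $(2+\iota)$-th moments. We strengthen that theorem to a coupling of the whole path of maxima, and we determine the optimal power of $n$.

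For one sum, further couplings are in Chernozhukov et al. (2016), and sharp Kolmogorov bounds under arbitrary covariance are in Chernozhukov et al. (2026). Such bounds over rectangles do not provide a coupling of paths. For paths, the rate $n^{1/(2+\iota)}$ in dimension one is due to Komlós et al. (1976) and Major (1976). The high-dimensional versions couple the entire vector and pay a power of the dimension $d$. Mies and Steland (2023) treat $d=o(n^{1/3})$. The fourth-moment bound of Fang et al. (2026, Theorem 2.3) has order $d^{3/4}n^{1/4}\log n$ for independent standardized coordinates. To our knowledge, no earlier coupling of the path of maxima has logarithmic dependence on $d$ under moment conditions on the largest coordinate.

Let $q=2+\iota$ with $0\le\iota\le2$, and let $\theta=1/2-1/q$. Let $X_1,\dots,X_n$ be independent centered vectors in $\mathbb R^d$, not all zero, with finite $q$-th moments. Let $Y_i\sim\mathcal N(0,\mathbb EX_iX_i^{\mathsf T})$ be independent. Put
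$$
Z_k=\max_{j\le d}\sum_{i\le k}X_{ij},\qquad Z_k^\dagger=\max_{j\le d}\sum_{i\le k}Y_{ij},
$$
$$
M^q=\mathbb E\max_j\sum_{i=1}^n|X_{ij}|^q,\qquad v^2=\sum_{i=1}^n\max_j\mathbb EX_{ij}^2 .
$$
Fix a set $K\subset\{1,\dots,n\}$ of $m\ge1$ times, and write $L=\log(ed)$, $\ell=\log(em)$ and $\Lambda=\log(edn)$. We use $|\cdot|_\infty$ for the largest absolute entry and $\|\cdot\|_r$ for the $L^r$ norm. The symbol $\lesssim$ hides a universal constant.

**Theorem 1.1.** *(a) There is a coupling such that*
$$
\Big\|\max_{k\in K}|Z_k-Z_k^\dagger|\Big\|_q\lesssim ML^{1-1/q}(\ell^7N)^\theta,
\qquad N=\min\Big[m,\ \{L(1+v/M)\}^{1/(1+\theta)}\Big].
$$
*(b) Suppose that for some $\sigma>0$ and $0<\kappa\le1$,*
$$
\mathbb EX_{ij}^2\le\sigma^2,\qquad \mathbb E(X_{ij}-X_{ij'})^2\ge\kappa\sigma^2\qquad\text{for all } i,\ j \text{ and } j'\ne j. \tag{1}
$$
*Then there is a coupling such that*
$$
\mathbb E\max_{k\le n}|Z_k-Z_k^\dagger|\lesssim ML^{1-1/q}(\Lambda^{10}\kappa^{-3})^\theta .
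$$

**Rates.** If $\mathbb E|X_i|_\infty^q\le1$ for all $i$, then $M\le n^{1/q}$ and $v\le n^{1/2}$, so (a) gives
$$
\Big\|\max_{k\le n}|Z_k-Z_k^\dagger|\Big\|_q\lesssim n^{(q+2)/(6q-4)}\Lambda^3. \tag{2}
$$
The exponent is $5/14$ for three moments and $3/10$ for four. Proposition 4.1 shows that it cannot be lowered for any $2<q\le4$. In particular, the one-dimensional rate $n^{1/q}$ fails in general.

Part (b) restores that rate, with error $\lesssim n^{1/q}\Lambda^4\kappa^{-3/4}$. Condition (1) allows singular covariances. For example, it holds for equal variances and correlations at most $1-\kappa/2$.

The logarithms in (2) are not optimized. Our lower bound uses summands with unequal covariances, and we do not determine the best exponent for identically distributed summands without (1).

**A single time.** For $K=\{n\}$, part (a) reads $\|Z_n-Z_n^\dagger\|_q\lesssim ML^{1-1/q}$. If $\gamma,\delta>0$ and $\gamma\delta>1$, then $\gamma^{-1}\log d+3\delta\ge(L/\gamma)^{2/3}\delta^{1/3}$. Markov's inequality therefore gives
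$$
\mathbb P\big(|Z_n-Z_n^\dagger|\ge\gamma^{-1}\log d+3\delta\big)\lesssim L^{-(1-\iota)/3}\gamma^{(4+2\iota)/3}\delta^{-(2+\iota)/3}M^{2+\iota}.
$$
Used at a given $\iota\le1$ and at $\iota=1$, this covers both entries of the minimum in Sun's bound. It removes his additive term $\varepsilon$ and the Gaussian moments, and it gains the factor $L^{-(1-\iota)/3}$.

The order $ML^{1-1/q}$ is attained. Let the $d=2^n$ coordinates be all signed sums of $n$ independent random signs. Then $Z_n=n$, whereas $\mathbb EZ_n^\dagger=n\sqrt{2/\pi}$. This single-time order is the counterpart of Theorem 2(i) of Chernozhukov et al. (2026). Our main contribution is the uniformity in time.

**Proof of Theorem 1.1.** We embed each summand in a continuous martingale and use the concentration of the summed instantaneous covariances, an idea of Eldan et al. (2020). The new steps are Lemmas 2.1 and 3.1.

We use the following form of Bernstein's inequality throughout. Let $\chi_i\in\mathbb R^d$ be independent. Suppose each is the sum of a centered vector with entries bounded by $a$ and an independent centered Gaussian vector, and that $\max_j\sum_i\mathbb E\chi_{ij}^2\le s^2$. Then $\mathbb Ee^{\lambda\chi_{ij}}\le\exp(\lambda^2\mathbb E\chi_{ij}^2)$ for $|\lambda|a\le1$. By Doob's inequality and a union bound, $\chi^*=\max_k|\sum_{i\le k}\chi_i|_\infty$ satisfies
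$$
\mathbb P\{\chi^*>C(s\sqrt x+ax)\}\le e^{-x}\quad(x\ge L),\qquad \|\chi^*\|_8\lesssim s\sqrt L+aL. \tag{3}
$$

Let $W_r$ be the $r$-Wasserstein distance on $(\mathbb R^K,|\cdot|_\infty)$, and write $Z=(Z_k)_{k\in K}$ and $Z^\dagger=(Z_k^\dagger)_{k\in K}$. Optimal couplings exist, so it suffices to bound $W_r(Z,Z^\dagger)$.

We may assume that each $X_i$ has finite support. Indeed, its conditional expectations along finite $\sigma$-fields increasing to $\sigma(X_i)$ converge in $L^q$. Along this approximation $M$ and $v$ converge, both path laws converge in $W_q$, and (1) eventually holds with $\kappa/2$.

For a number $H\ge1$ chosen below, set
$$
b=ML^{-1/q},\qquad a=bH^{-1/q},\qquad \rho=bH^\theta=a\sqrt H .
$$
Then $a\le b\le\rho$ and $M^qa^{2-q}=L\rho^2$.

*Embedding.* Let $P_{i,t}$ be independent neutral Wright–Fisher diffusions started at the laws of the $X_i$ (Ethier and Kurtz, 1986, Chapter 10). Thus $P_{i,t}$ is a continuous martingale of probability vectors on the support of $X_i$, with
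$$
d\langle P_i(x),P_i(y)\rangle_t=P_{i,t}(x)\{1_{x=y}-P_{i,t}(y)\}\,dt.
$$
Itô's formula gives
$$
\mathbb EP_{i,t}(x)P_{i,t}(y)=e^{-t}P_{i,0}(x)P_{i,0}(y)\qquad(x\ne y). \tag{4}
$$
Hence $P_{i,\infty}$ is a point mass. Its location has law $P_{i,0}$, and we take it to be $X_i$.

Let $a_t=ae^{-\lfloor t\rfloor/4}$ and $T_t(x)=(x_j1\{|x_j|\le a_t\})_{j\le d}$. Define
$$
\xi_i(t)=\int_0^t\sum_xT_s(x)\,dP_{i,s}(x),\qquad \xi_i=\xi_i(\infty).
$$
The integrand is constant on unit intervals, so $|\xi_i(t)|_\infty\le2a\sum_{s\ge0}e^{-s/4}\le10a$.

The instantaneous covariance $\Gamma_i(t)$ of $\xi_i(t)$ is the covariance matrix of $T_t$ under $P_{i,t}$. Write it as half the mean of $\{T_t(x)-T_t(y)\}^{\otimes2}$ under $P_{i,t}\otimes P_{i,t}$. Then (4), Jensen's inequality and $q\le 4$ yield
$$
\mathbb E\Gamma_i(t)=e^{-t}\operatorname{Cov}T_t(X_i),\qquad
\sum_i\mathbb E\Gamma_{i,jj'}(t)^2\le4e^{-t}M^qa^{4-q}=4e^{-t}La^2\rho^2. \tag{5}
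$$
The first identity holds for any deterministic integrand in place of $T_t$. Consequently
$$
\mathbb E\xi_{ij}^2\le\mathbb EX_{ij}^2,\qquad
\sum_i\mathbb E(X_{ij}-\xi_{ij})^2\le\int_0^\infty e^{-t}M^qa_t^{2-q}\,dt\le2L\rho^2. \tag{6}
$$

*Truncation error.* Put $X_{ij}^>=X_{ij}1\{|X_{ij}|>b\}$ and write $X_i-\xi_i=(X_i^>-\mathbb EX_i^>)+R_i$. The vector $R_i$ is the stochastic integral with integrand $(x_j1\{a_t<|x_j|\le b\})_j$. It obeys the second bound in (6), and $|R_i|_\infty\le12b$. By (3), its maximal partial sum has $L^8$ norm $\lesssim L\rho$.

For $\chi_i=X_i^>-\mathbb EX_i^>$, the inequalities of Doob and Hoffmann-Jørgensen (Ledoux and Talagrand, 1991, Theorem 6.20) give
$$
\|\chi^*\|_q\lesssim\mathbb E\Big|\sum_i\chi_i\Big|_\infty+\Big\|\max_i|\chi_i|_\infty\Big\|_q\le2M^qb^{1-q}+2M\lesssim L\rho.
$$
Next take independent centered Gaussian pairs $(Y_i,G_i)$ with the covariances of $(X_i,\xi_i)$. By (3) and (6), the maximal partial sum of $Y_i-G_i$ also has $L^q$ norm $\lesssim L\rho$.

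*Interpolation.* For each $t$, let $G_i(t)\sim\mathcal N(0,\int_t^\infty\mathbb E\Gamma_i(s)\,ds)$ be independent of each other and of the diffusions. Put
$$
U_k(t)=\sum_{i\le k}\{\xi_i(t)+G_i(t)\}.
$$
Then $U(0)$ has the law of the walk with steps $G_i$, and $U(\infty)$ is the walk with steps $\xi_i$. The covariance of $U(t)$ does not depend on $t$. For a path $u=(u_k)_{k\in K}$ in $\mathbb R^d$, define
$$
F(u)=\Big(\max_ju_{kj}\Big)_{k\in K},\qquad
\pi_j(x)=\frac{e^{x_j/\rho}}{\sum_{j'}e^{x_{j'}/\rho}},\qquad
Q(u)=\sum_{j=1}^d\max_{k\in K}\pi_j(u_k).
$$
The quantity $Q(u)\in[1,m]$ is a soft count of the coordinates that ever lead. The truncation bounds and Lemma 2.1 below give, for $1\le r\le q$,
$$
W_r(Z,Z^\dagger)\lesssim L\rho+La\Big\{\ell^7\sup_t\|Q(U(t))\|_r\Big\}^{1/2}. \tag{7}
$$
If the expression in braces is $\lesssim H$, the right side is $\lesssim L\rho=ML^{1-1/q}H^\theta$.

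For (a), take $r=q$ and $H=\ell^7N$. If $N=m$, use $Q\le m$. Otherwise $v\sqrt L+aL\le bL(1+v/M)=bN^{1+\theta}$, and Lemma 3.1(a) gives
$$
\|Q(U(t))\|_q\lesssim1+N^{1+\theta}H^{-\theta}\lesssim N.
$$
For (b), take $K=\{1,\dots,n\}$, $r=1$ and $H=\Lambda^{10}\kappa^{-3}$, and use Lemma 3.1(b). ∎

## 2 Statement and Proof of Lemma 2.1

**Lemma 2.1.** *In the notation above, for $1\le r\le4$,*
$$
W_r\big(F(U(0)),F(U(\infty))\big)\lesssim L\rho+La\Big\{\ell^7\sup_t\|Q(U(t))\|_r\Big\}^{1/2}.
$$

**Proof.** Write $K=\{n_1<\dots<n_m\}$ and index paths by $k=1,\dots,m$. We add two independent perturbations. The first leaves few coordinates near the lead. It is the classical Gumbel representation of exponential weights, in the spirit of the perturbed leader of Kalai and Vempala (2005). The second permits integration by parts in those few coordinates alone. It has the dyadic form used for private partial sums by Dwork et al. (2010).

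Let $\mathcal E_j$ be independent standard exponential variables and let $\zeta_j=-\log\mathcal E_j$, so that $\||\zeta|_\infty\|_4\lesssim L$. In $u+\rho\zeta$, the same vector is added at every time. Put
$$
J(u)=\{j:\ u_{kj}\ge F_k(u)-2\rho\text{ for some }k\}.
$$

**Lemma 2.2.** *For every fixed path $u$, $\ \||J(u+\rho\zeta)|\|_3\lesssim\ell\,Q(u)$.*

*Proof.* Each $\mathcal M_k=\min_j\mathcal E_j/\pi_j(u_k)$ is standard exponential. Hence $\mathcal M=\max_k\mathcal M_k$ satisfies $\mathbb P(\mathcal M>s\ell)\le e^{-s}$ for integers $s\ge0$.

If $j\in J(u+\rho\zeta)$, then $\mathcal E_j\le e^2\mathcal M\max_k\pi_j(u_k)$. So on $\{(s-1)\ell<\mathcal M\le s\ell\}$, the size of $J(u+\rho\zeta)$ is at most
$$
B_s=\sum_j1\Big\{\mathcal E_j\le e^2s\ell\max_k\pi_j(u_k)\Big\}.
$$
This is a sum of independent indicators, so $\|B_s\|_6\lesssim1+\mathbb EB_s\lesssim s\ell Q(u)$. By the Cauchy–Schwarz inequality,
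$$
\mathbb E|J(u+\rho\zeta)|^3\le\sum_{s\ge1}\|B_s\|_6^3\,e^{-(s-1)/2}\lesssim\{\ell Q(u)\}^3. \qquad ∎
$$

*The second perturbation.* Let $h=\lfloor\log_2m\rfloor+1$ and $p=4h$. Consider the nonempty intervals
$$
I=\{k:\ z2^s\le m-k<(z+1)2^s\},\qquad 0\le s<h,\quad z=0,1,\dots,
$$
distinguished by their labels $(s,z)$. Each $k$ lies in exactly $h$ of them. Each set $\{k,\dots,m\}$ is the disjoint union of a family $\mathcal D_k$ of at most $h$ of them. Put $\mathcal D_{m+1}=\emptyset$.

Let $\omega_{Ij}$ be independent with density $\phi(x)\propto(1-x^2)^{2p}$ on $[-1,1]$, and set
$$
\eta_{kj}=\frac\rho h\sum_{I\ni k}\omega_{Ij},\qquad
\dot\omega_{Ij}=-\frac{\phi'}{\phi}(\omega_{Ij})=\frac{4p\,\omega_{Ij}}{1-\omega_{Ij}^2}.
$$
Then $|\eta|_\infty\le\rho$. Since $(1-x^2)^2\ge1-2x^2$, we have $\int_{-1}^1(1-x^2)^{2p}\ge2^{-1/2}\int_{-1}^1(1-x^2)^p$. Hence $\|\dot\omega_{Ij}\|_p\le5p$. These variables are symmetric, so Khintchine's inequality gives, for constants $c_{Ij}$,
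$$
\Big\|\sum c_{Ij}\dot\omega_{Ij}\Big\|_p\le5p^{3/2}\Big(\sum c_{Ij}^2\Big)^{1/2}. \tag{8}
$$

*A velocity field.* Fix $f\in C_c^\infty(\mathbb R^m)$ and put $g(u)=\mathbb Ef(F(u+\eta))$. The intervals with $s=0$ smooth every entry of $u$, so $g$ has bounded derivatives up to order three.

Let $j_k$ be the almost surely unique maximizer of $j\mapsto u_{kj}+\eta_{kj}$. Then $j_k\in J(u)$, and
$$
\partial_{kj}g(u)=\mathbb E\big[\partial_kf(F(u+\eta))1\{j_k=j\}\big].
$$
Adding a constant to $u_{k'j'}$ for all $k'\in I$ amounts to shifting $\omega_{Ij'}$. Therefore
$$
\sum_{k'\in I}\partial_{k'j'}\partial_{kj}g(u)=\frac h\rho\,\mathbb E\big[\partial_kf(F(u+\eta))1\{j_k=j\}\dot\omega_{Ij'}\big]. \tag{9}
$$
If $j'\notin J(u)$, then $g$ does not depend on coordinate $j'$ in a neighborhood of $u$, because $|\eta|_\infty\le\rho$. In that case the left side of (9) vanishes, and we omit the term.

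Let
$$
A_k=\sum_{i\le n_k}\{\Gamma_i(t)-\mathbb E\Gamma_i(t)\},\qquad \widetilde U=U(t)+\rho\zeta,\qquad \Xi_t=F(\widetilde U+\eta).
$$
Apply Itô's formula to the martingale part of $U(t)$ and the heat equation to its Gaussian part. For noninteger $t$, this gives
$$
\begin{aligned}
\frac d{dt}\mathbb Ef(\Xi_t)
&=\frac12\mathbb E\sum_{k,k',j,j'}A_{k\wedge k',jj'}\,\partial_{k'j'}\partial_{kj}g(\widetilde U)\\
&=\frac12\mathbb E\sum_{k,j,j'}A_{k,jj'}\Big(\sum_{k'\ge k}+\sum_{k'>k}\Big)\partial_{k'j'}\partial_{kj}g(\widetilde U),
\end{aligned}
$$
where the second line uses the symmetry of $A_k$. Now use (9), with $J=J(\widetilde U)$ and with $j_k$ computed at $u=\widetilde U$. We obtain
$$
\frac d{dt}\mathbb Ef(\Xi_t)=\mathbb E\,\nabla f(\Xi_t)^{\mathsf T}V_t,\qquad
V_{t,k}=\frac h{2\rho}\sum_{j'\in J}A_{k,j_kj'}\Big(\sum_{I\in\mathcal D_k}+\sum_{I\in\mathcal D_{k+1}}\Big)\dot\omega_{Ij'}. \tag{10}
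$$
The vector $V_t$ does not depend on $f$.

*Size of the velocity.* Put $D_t=\max_k|A_k|_\infty$. The entries of $\Gamma_i(t)$ are bounded by $a_t^2$. So (5), together with (3) in dimension $d^2$, gives
$$
\|D_t\|_8\lesssim e^{-t/2}La\rho+La_t^2\lesssim e^{-t/2}La\rho .
$$
Condition on everything except $\omega$, which fixes $J$ and the $A_k$. Bound $|V_t|_\infty$ by the maximum over the $m|J|$ possible values of $(k,j_k)$, and apply (8) to each value. Since $m^{1/p}\lesssim1$,
$$
(\mathbb E_\omega|V_t|_\infty^p)^{1/p}\lesssim\frac h\rho(m|J|)^{1/p}p^{3/2}(h|J|)^{1/2}D_t\lesssim\rho^{-1}\ell^3|J|^{1/2+1/p}D_t.
$$
Next integrate over $\zeta$ using Lemma 2.2. Here $r\le p$, $r(1/2+1/p)\le3$ and $(\ell Q)^{1/p}\le(\ell m)^{1/p}\lesssim1$. Hölder's inequality then yields
$$
\||V_t|_\infty\|_r\lesssim\rho^{-1}\ell^{7/2}\big\|Q(U(t))^{1/2}D_t\big\|_r
\lesssim e^{-t/2}La\,\ell^{7/2}\|Q(U(t))\|_r^{1/2}. \tag{11}
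$$

*Transport.* As in Otto and Villani (2000), we bound the distance by integrating the velocity. We use the superposition principle (Ambrosio et al., 2008, Theorem 8.2.1). It concerns a weakly continuous family $(\mu_t)_{t\le t_1}$ of laws on $\mathbb R^m$ solving $\partial_t\mu_t+\operatorname{div}(w_t\mu_t)=0$, with $\int_0^{t_1}\!\int|w_t|^2d\mu_t\,dt<\infty$. It states that the $\mu_t$ are the marginals of a random absolutely continuous curve with $\dot x_t=w_t(x_t)$.

By (10), this applies to the laws of $\Xi_t$, with $w_t(x)=\mathbb E(V_t\mid\Xi_t=x)$. Square integrability follows from (11) and $Q\le m$. The inequalities of Minkowski and Jensen now give
$$
W_r(\Xi_0,\Xi_{t_1})\le\int_0^{t_1}\||V_t|_\infty\|_r\,dt .
$$
Finally, $|\Xi_t-F(U(t))|_\infty\le\rho(1+|\zeta|_\infty)$, which has $L^4$ norm $\lesssim L\rho$. Also $F(U(t_1))\to F(U(\infty))$ in $W_r$ as $t_1\to\infty$. Integrating (11) proves the lemma. ∎

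## 3 Statement and Proof of Lemma 3.1

**Lemma 3.1.** *For every $t\ge0$:*

*(a) $\|Q(U(t))\|_4\lesssim1+(v\sqrt L+aL)/\rho$;*

*(b) under (1), $\ \mathbb EQ(U(t))\lesssim\Lambda^3\kappa^{-3}$.*

**Proof.** Since $Q$ increases with $K$, take $K=\{1,\dots,n\}$. Write $U_k=U_k(t)$.

Part (a) comes from a deterministic inequality that bounds $Q$ by the regret of a prediction strategy. Devroye et al. (2013) related lead changes to expected maxima for independent random walks. Our potential is modeled on pathwise proofs of Doob's inequality (Acciaio et al., 2013).

**Lemma 3.2.** *For any $u_0=0,u_1,\dots,u_n\in\mathbb R^d$, there are probability vectors $\alpha_k$, each a function of $u_0,\dots,u_k$, such that*
$$
Q(u)\le2+\frac4\rho\Big\{\max_ju_{nj}-\sum_{k=0}^{n-1}\alpha_k^{\mathsf T}(u_{k+1}-u_k)\Big\}.
$$

*Proof.* By scaling, take $\rho=1$. Put $\psi(x)=\log\sum_je^{x_j}$, $\pi_{kj}=\pi_j(u_k)$ and $w_{kj}=\max_{0\le i\le k}\pi_{ij}$. Define
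$$
\Phi_k=\sum_j\big(w_{kj}+\pi_{kj}^2/w_{kj}\big).
$$
Then $\Phi_0=2$ and $\Phi_n\ge Q(u)$.

For $0<x\le w$, let $\varphi(z)=w+x^2e^{2z}/w$ when $xe^z\le w$, and $\varphi(z)=2xe^z$ otherwise. This function is $C^1$, and $\varphi''(z)\le4xe^z$ on both pieces. Hence
$$
\varphi(z)-\varphi(0)\le(2x^2/w)z+4x(e^z-1-z). \tag{12}
$$

Fix $k$. Let $y=u_{k+1}-u_k$, $\delta=\psi(u_{k+1})-\psi(u_k)$ and $c_j=2\pi_{kj}^2/w_{kj}$. Jensen's inequality gives $\delta\ge\pi_k^{\mathsf T}y$. Apply (12) with $x=\pi_{kj}$, $w=w_{kj}$ and $z=y_j-\delta$, so that $xe^z=\pi_{k+1,j}$. Summing over $j$,
$$
\Phi_{k+1}-\Phi_k\le\sum_jc_j(y_j-\pi_k^{\mathsf T}y)+4(\delta-\pi_k^{\mathsf T}y)=4(\delta-\alpha_k^{\mathsf T}y),
$$
where $\alpha_k=\pi_k+\{(\sum_jc_j)\pi_k-c\}/4$. The entries of $\alpha_k$ sum to one, and they are nonnegative because $c_j\le2\pi_{kj}$. Sum over $k$ and use $\psi(u_n)-\psi(0)\le\max_ju_{nj}$. ∎

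Apply Lemma 3.2 to $U$. By (3) and (6), $\|\max_jU_{nj}\|_4\lesssim v\sqrt L+aL$.

Given $U_1,\dots,U_k$, the variable $\alpha_k^{\mathsf T}(U_{k+1}-U_k)$ is a centered variable bounded by $10a$ plus an independent centered Gaussian. Its conditional variance is at most $\max_j\mathbb EX_{k+1,j}^2$. Iterating the exponential moment bound preceding (3) shows that the sum of these variables has $L^4$ norm $\lesssim v+a$. This proves (a).

For (b), we first count the coordinates near the lead at one time.

**Lemma 3.3.** *Let $S=G+\sum_i\chi_i$ be a sum of independent centered vectors in $\mathbb R^d$, with $G$ Gaussian and $|\chi_i|_\infty\le a$. Suppose that $\operatorname{Var}S_j\le s^2$ and $\operatorname{Var}(S_j-S_{j'})\ge\kappa s^2$ for $j\ne j'$, where $0<\kappa\le1$. If $s\ge C_0a\Lambda^{3/2}\kappa^{-2}$ for a large universal $C_0$, then*
$$
\mathbb E\,\#\Big\{j:\ S_j\ge\max_{j'}S_{j'}-\frac{\kappa s}{10\sqrt\Lambda}\Big\}\lesssim\kappa^{-1}.
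$$

*Proof.* Split the coordinates into at most $3/\kappa$ groups, within which the variances differ by at most $\kappa s^2/2$. A coordinate near the overall maximum is also near the maximum of its group. It therefore suffices to prove a universal bound for one group, and we discard the other coordinates. Within the group, for $j\ne j'$,
$$
\operatorname{Cov}(S_j,S_j-S_{j'})=\tfrac12\{\operatorname{Var}(S_j-S_{j'})+\operatorname{Var}S_j-\operatorname{Var}S_{j'}\}\ge\kappa s^2/4. \tag{13}
$$

Fix $j$ and let $\lambda=1/(s\sqrt\Lambda)$, so that $\Lambda\lambda a\le1$. Let $\chi_i'$ have density $1+\lambda x_j$ with respect to the law of $\chi_i$. Couple $\chi_i'$ maximally with $\chi_i$, independently over $i$, and put
$$
S'=G+\lambda\operatorname{Cov}(G,G_j)+\sum_i\chi_i'.
$$
Then $\mathbb E(S'-S)=\lambda\operatorname{Cov}(S,S_j)$. The Gaussian shift has density at most $e^{\lambda G_j}$, and $1+x\le e^x$. Thus for every Borel set $B$,
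$$
\mathbb P(S'\in B)\le\mathbb E\big[e^{\lambda S_j}1\{S\in B\}\big]. \tag{14}
$$

On $\{\chi_i\ne\chi_i'\}$, the vectors $\chi_i$ and $\chi_i'$ have densities $(\lambda x_j)_-$ and $(\lambda x_j)_+$ with respect to the law of $\chi_i$. Hence $\mathbb E(\chi'_{ij'}-\chi_{ij'})^2\le2\lambda a\,\mathbb E\chi_{ij'}^2$ for every $j'$. By (3), with probability at least $1-e^{-\Lambda}$,
$$
|S'-S-\mathbb E(S'-S)|_\infty\le C\big(s\sqrt{\lambda a\Lambda}+a\Lambda\big)\le\frac{\kappa s}{16\sqrt\Lambda}.
$$
On this event, (13) gives $S_j'-S_{j'}'\ge S_j-S_{j'}+\kappa s/(8\sqrt\Lambda)$ for all $j'\ne j$. So if $j$ is counted in the lemma, it is the unique maximizer of $S'$.

Apply (14) to the set where $j$ is the unique maximizer, and sum over $j$. These sets are disjoint, so the expected count is at most
$$
de^{-\Lambda}+\mathbb Ee^{\lambda\max_jS_j}\le1+\Big(\sum_j\mathbb Ee^{\Lambda\lambda S_j}\Big)^{1/\Lambda}\le1+(de^\Lambda)^{1/\Lambda}\le1+e^2. \qquad ∎
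$$

We finish the proof of (b), using that $Q$ is subadditive over sets of times. Let $k_0$ be the least integer with $\sigma\sqrt{k_0}\ge C_1\rho\Lambda^{3/2}\kappa^{-2}$, where $C_1$ is a large universal constant. By part (a), applied to the steps before $k_0$, the times $k<k_0$ contribute $\lesssim\Lambda^2\kappa^{-2}$ to $\mathbb EQ$.

For $k_0\le k\le n$, (1) and (6) give $\operatorname{Var}U_{kj}\le\sigma^2k$ and
$$
\|U_{kj}-U_{kj'}\|_2\ge\sigma\sqrt{\kappa k}-2\sqrt{2L}\,\rho\ge\tfrac12\sigma\sqrt{\kappa k}\qquad(j\ne j').
$$
Apply Lemma 3.3 with $s=\sigma\sqrt k$, and with $10a$ and $\kappa/4$ in place of $a$ and $\kappa$. The expected number of coordinates within
$$
\Delta_k=\frac{\kappa\sigma\sqrt k}{40\sqrt\Lambda}\ge \frac{C_1\rho\Lambda}{40}
$$
of the lead at time $k$ is then $\lesssim\kappa^{-1}$.

Let $\epsilon=c\kappa^2/\Lambda^2$ with $c$ small and universal. By (3), with probability at least $1-e^{-\Lambda}$, we have $|U_{k'}-U_k|_\infty\le\Delta_k/4$ for all $k\le k'\le\min\{n,(1+\epsilon)k\}$. On this event, every other coordinate stays at least $\Delta_k/2\ge\rho\Lambda$ behind throughout the block, so its weight $\pi_j$ stays below $1/d$. The exceptional event contributes at most $de^{-\Lambda}\le1$.

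Each block therefore contributes $\lesssim\kappa^{-1}$ to $\mathbb EQ$. The times $k_0,\dots,n$ are covered by $\lesssim\Lambda/\epsilon$ blocks, which proves (b). ∎

## 4 Statement and Proof of Proposition 4.1

**Proposition 4.1.** *Let $2<q\le4$. There is $c>0$ with the following property. For all large $n$, there are independent centered $X_1,\dots,X_n\in\mathbb R^d$, with $d\le n$ and $\mathbb E|X_i|_\infty^q\le1$, such that every coupling satisfies*
$$
\mathbb P\Big\{\max_{k\le n}|Z_k-Z_k^\dagger|>c\,n^{(q+2)/(6q-4)}(\log n)^{-1/2}\Big\}\ge c.
$$

**Proof.** We first build a sum that takes few values. Later Gaussian steps then make the path of maxima display many of its coordinates. After rescaling and padding with zeros, it suffices to use at most $2n$ vectors with $\mathbb E|X_i|_\infty^q\lesssim1$. Notation introduced here is local to this section.

*Construction.* Let $\nu$ be the largest power of two not exceeding $n^{(q-2)/(3q-2)}$. Put
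$$
R=\nu^2,\quad d=R+1,\quad \lambda=\lfloor n/R\rfloor^{1/2},\quad \beta=\frac\lambda{10\sqrt\nu},\quad \tau=\frac\lambda{10\sqrt{\log n}}.
$$
Then $R\le n^{2/5}$ and $\lambda\asymp n^{(q+2)/(6q-4)}$.

For $i\le n$, the first $R$ coordinates of $X_i$ vanish with probability $1-\nu/(n\log n)$. Otherwise they equal $\pm\beta$ times a row of an $R\times R$ Hadamard matrix, with the sign and row chosen uniformly. The last coordinate is an independent $\mathcal N(0,\lambda^2/n)$ variable. The moment condition holds because
$$
\nu\beta^q/n\le n^{(q-2)/2}\nu^{-(3q-2)/2}\le32.
$$
Write the sum of these $n$ vectors as $(S,S_*)\in\mathbb R^R\times\mathbb R$.

Next come $R$ stages of $\lambda^2$ steps each. A step in stage $k$ adds one fresh standard normal variable to all coordinates $j\ge k$. Let $g_k\sim\mathcal N(0,\lambda^2)$ be the total of stage $k$. Put $B_k=g_1+\dots+g_k$ and $\bar B_k=\max_{1\le j\le k}B_j$. Let $z_k$ be the maximum coordinate after stage $k$, with $z_0=Z_n$.

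Daggers denote the same objects in the Gaussian model. In particular, $S^\dagger\sim\mathcal N(0,\tau^2I_R)$.

By Bernstein's inequality, $|S|_\infty\le\lambda/5$ and $|S^\dagger|_\infty\le\lambda/5$ with probability tending to one. So the probability of
$$
\mathcal A=\{|S|_\infty\le\lambda/5,\ \lambda/3\le S_*\le2\lambda/3\}
$$
tends to a constant $p_0>0$. Whenever $0\le S_*-S_j\le\lambda$ for all $j$, as on $\mathcal A$, we have $z_0=S_*$ and, for $k\ge1$,
$$
z_k=\max\Big\{S_*+B_k,\ \max_{1\le j\le k}(S_j+B_j)\Big\},\qquad
S_*+\bar B_k-\lambda\le z_k\le S_*+\bar B_k. \tag{15}
$$

With probability tending to one, at most $2\nu/\log n$ Hadamard rows occur. In that case $S$ lies in a deterministic set $\mathcal S$ with
$$
|\mathcal S|\le(2R+1)^{2\nu/\log n}\le e^\nu.
$$

*Reading coordinates from the path.* Call $k\ge1$ a *record* if $B_k=\bar B_k$. Call $k\in\{2,\dots,R-1\}$ *revealing* if $k-1$ is a record, $g_k>2\lambda$ and $g_{k+1}<-\lambda$. On $\mathcal A$, (15) shows that every revealing $k$ satisfies
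$$
z_k-z_{k-1}>2\lambda,\qquad z_{k+1}-z_k+z_0=S_k. \tag{16}
$$

Extend $B$ to an infinite random walk. Its pieces between consecutive records are independent and identically distributed. By Sparre Andersen's theorem, their lengths exceed $k$ with probability $\binom{2k}k4^{-k}\sim(\pi k)^{-1/2}$ (Feller, 1971, Section XII.7). By the stable limit theorem, the number of records up to $R$, divided by $\nu$, converges in law to a positive finite variable.

For the first, third, fifth and subsequent odd-numbered records, consider the event that the next step exceeds $2\lambda$ and the following one is below $-\lambda$. These events depend on disjoint pairs of pieces, so they are independent, and they have a fixed positive probability. The law of large numbers therefore gives constants $c_1,C_1>0$ with the following property. For large $n$, with probability at least $1-p_0/8$, there are at least $c_1\nu$ revealing indices and at most $C_1\nu$ records up to $R$. The same holds for $B^\dagger$.

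*Consequences of a close coupling.* Fix $0<\epsilon<1/5$. Suppose that $\mathcal A$ holds and that $\max_{0\le k\le R}|z_k-z_k^\dagger|\le\epsilon\tau$. Outside an event of probability at most $p_0/4+o(1)$, we also have $S\in\mathcal S$, $|S^\dagger|_\infty\le\lambda/5$, and the above counts for both walks.

Since $\tau=o(\lambda)$, we have $z_0^\dagger\in[\lambda/4,3\lambda/4]$. Thus $S_*^\dagger=z_0^\dagger$, and (15) holds in the Gaussian model too.

Let $k$ be revealing for $B$. Then $z_k^\dagger-z_{k-1}^\dagger>\lambda$. By (15), $k$ is a record of $B^\dagger$ and $z_k^\dagger=S_*^\dagger+B_k^\dagger$. Moreover, $S_k^\dagger+B_k^\dagger\ge z_k^\dagger-\lambda>z_{k-1}^\dagger$. It follows that
$$
z_{k+1}^\dagger-z_k^\dagger+z_0^\dagger=\max\{S_k^\dagger,\ S_*^\dagger+g_{k+1}^\dagger\}.
$$
Compare this with (16). For some $s\in\mathcal S$, at least $c_1\nu$ of the first $\lfloor C_1\nu\rfloor$ records $k$ of $B^\dagger$ satisfy $k<R$ and
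$$
|S_k^\dagger-s_k|\le3\epsilon\tau\quad\text{or}\quad|S_*^\dagger+g_{k+1}^\dagger-s_k|\le3\epsilon\tau. \tag{17}
$$
Call this event $\mathcal B$. It involves only the Gaussian model.

Fix $s$, and let $\mathcal F_k$ be generated by $S_*^\dagger$, $(S_j^\dagger)_{j<k}$ and $(g_j^\dagger)_{j\le k}$. The successive records are stopping times for this filtration. The event (17) belongs to $\mathcal F_{k+1}$, and its conditional probability given $\mathcal F_k$ is at most $12\epsilon/\sqrt{2\pi}\le5\epsilon$. A union bound over $s$ and over subsets of the first $\lfloor C_1\nu\rfloor$ records gives
$$
\mathbb P(\mathcal B)\le e^\nu\,2^{C_1\nu}(5\epsilon)^{c_1\nu}.
$$
This tends to zero when $\epsilon$ is a small enough constant. Hence, for large $n$, every coupling satisfies $\mathbb P(\max_k|z_k-z_k^\dagger|>\epsilon\tau)\ge p_0/2$. ∎
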